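\documentclass{ifacconf}

\theoremstyle{plain}
\newtheorem{cond}[thm]{Condition}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{natbib}

\newcommand{\tb}{\theta_\mathrm{b}}
\newcommand{\ta}{\theta_\mathrm{a}}
\newcommand{\taux}{\theta_\mathrm{aux}}
\newcommand{\fann}{f^\mathrm{ANN}_{\theta_\mathrm{a}}}

\begin{document}
\begin{frontmatter}

\title{A pathwise consistency proof for orthogonal-by-construction model augmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short, self-contained proof of the consistency theorem of Gy\"or\"ok, Schoukens, P\'eni and T\'oth for orthogonal augmentation of physics-based input-output models. The theorem states that the joint estimate approaches the set of models equivalent to the system, and that its physical part converges to the true parameters. The original proof passes through a uniform law of large numbers for dependent data. We show that this step can be dropped. Stability gives the regressors finite power, after which a martingale average and the triangle inequality suffice. Only finite noise variance is needed, and the projection may depend on the whole data record. The excitation hypothesis is read in the large-sample limit, as the original argument also requires; a counterexample shows that its finite-sample reading is insufficient.
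\end{abstract}

\end{frontmatter}

\section{Introduction}

Models derived from physical laws are interpretable, but they usually omit part of the dynamics. \emph{Model augmentation} supplies the missing part by a learning component, typically an \emph{artificial neural network} (ANN) connected in parallel with the physical baseline. When both are fitted together, the network can imitate the baseline, and the physical parameters lose their meaning.

One remedy is to penalize the overlap of the two components \citep{kon2022,richter2026}. Another is to remove it by projection, as \citet{rugamer2020} do in semi-structured regression. \citet{gyorok2025} introduced such a projection for \emph{input-output} (IO) models of dynamical systems. Their main result, the Consistency theorem in their Sect.~4.3, says that the resulting estimator recovers the system and its physical parameters with probability~1.

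Their proof is the only one we know. Like the analysis in \citet{beintema2023}, it rests on \citet[Lemmas 3.1 and 4.1]{ljung1978}. The cost is first shown to converge to its expected limit, uniformly in the parameters, by a law of large numbers built on fourth-moment bounds for the influence of the remote past. The minimizers of the limit are then identified. General results on nonlinear least squares \citep{jennrich1969,wu1981,lai1994,skouras2000,jacob2010} likewise control random sums uniformly in the parameters.

In this paper, we avoid computing a limit cost. We combine the classical covering argument of \citet{wald1949} with the usual splitting of the cost into noise, model error and a cross term \citep{jennrich1969,wu1981}. What is new is the observation that, for this model, two pathwise inequalities make these tools sufficient. The paper contributes:
\begin{itemize}
\item A complete proof of the theorem whose only probabilistic limit theorems are the textbook strong laws for independent variables and for martingales.
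\item A direct treatment of the data-dependent projection, which makes the predictor non-causal.
\item A counterexample showing that the excitation hypothesis must be understood asymptotically.
\end{itemize}

Sect.~\ref{sec:problem} describes the system and Sect.~\ref{sec:param} the estimator. Sect.~\ref{sec:analysis} contains the proof and compares it with the original. Two examples concerning the hypotheses follow in Sect.~\ref{sec:examples}, and Sect.~\ref{sec:conclusion} concludes.

\section{Problem statement}\label{sec:problem}

We adopt the setting of \citet{gyorok2025}. For $k\ge0$, the data are generated by
\begin{equation}\label{eq:system}
y_k=\phi(x_k)\tb^\ast+\delta(x_k)+e_k,
\end{equation}
with regressor $x_k=\mathrm{vec}(y_{k-1},\dots,y_{k-n_\mathrm{a}},u_k,\dots,u_{k-n_\mathrm{b}})$. All signals may be vector valued. The matrix function $\phi$ is known, $\tb^\ast$ is the true physical parameter, and $\delta$ collects the unmodeled effects.

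The noise $e$ is white: the $e_k$ are i.i.d.\ with mean zero and $\sigma^2=\mathbb{E}\|e_k\|^2<\infty$. It is independent of the input $u$ and of $x_0$.

For a record of length $N$, let $X$, $Y$, $U$, $E$, $\Phi$, $\Delta$ stack $x_k$, $y_k$, $u_k$, $e_k$, $\phi(x_k)$, $\delta(x_k)$ over $0\le k<N$. We write $\|\cdot\|$ for the Euclidean or induced norm, and
\[
\|Z\|_N=\|Z\|/\sqrt N
\]
for the root mean square of a stacked signal. Kolmogorov's strong law gives $\|E\|_N\to\sigma$ \emph{almost surely} (a.s.).

The input is quasi-stationary. Of this property we use only that its power is finite:\footnote{\citet{gyorok2025} do not define quasi-stationarity, but their usage entails \eqref{eq:upower}. For $y_k=e_k$ and the predictor $\tb u_k$, their Convergence theorem gives $\|E-U\|_N^2$ a finite limit a.s.}
\begin{equation}\label{eq:upower}
\limsup_{N\to\infty}\|U\|_N<\infty\quad\text{a.s.}
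\end{equation}

The length $N$ may run through any fixed infinite set of integers, which accommodates experiments built from symmetric pairs. Hypotheses on the record are required a.s.\ for all sufficiently large $N$ in that set.

\begin{assum}\label{as:rank}
The matrix $\Phi$ has full column rank.
\end{assum}

\section{Orthogonal-by-construction parametrization}\label{sec:param}

Let $\fann$ be the learning component, let $F_{\ta}$ stack its values at the $x_k$, and put $\theta=\mathrm{vec}(\tb,\ta)$. With $\Phi^+=(\Phi^\top\Phi)^{-1}\Phi^\top$ and $\taux=\Phi^+F_{\ta}$, the predictor is
\begin{equation}\label{eq:predictor}
\gamma_N(\theta,x)=\phi(x)(\tb-\taux)+\fann(x).
\end{equation}
Note that $\taux$ depends on $\ta$ and on the entire record. The stacked predictions are
\begin{equation}\label{eq:stacked}
\hat Y(\theta)=\Phi\tb+\Pi F_{\ta},\qquad \Pi=I-\Phi\Phi^+,
\end{equation}
where $\Pi$ is an orthogonal projection with $\Pi\Phi=0$ and $\Phi^+\Pi=0$. In terms of the model error $\varepsilon(\theta)=\Phi\tb^\ast+\Delta-\hat Y(\theta)$, the cost is
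\begin{equation}\label{eq:cost}
V_N(\theta)=\|Y-\hat Y(\theta)\|_N^2=\|E+\varepsilon(\theta)\|_N^2.
\end{equation}
The estimate $\hat\theta^N$ is any minimizer of $V_N$ over a compact set $\Theta$.

Let $\Theta^\ast\subset\Theta$ be the set of parameters whose models are equivalent to \eqref{eq:system}. Equivalence may mean equality as functions or merely agreement on the data. We use only that $\varepsilon(\theta)=0$ for each $\theta\in\Theta^\ast$.

\begin{assum}\label{as:class}
The set $\Theta^\ast$ is nonempty.
\end{assum}

From now on, $\theta^\ast$ is a fixed element of $\Theta^\ast$. Then
\begin{equation}\label{eq:upper}
V_N(\hat\theta^N)\le V_N(\theta^\ast)=\|E\|_N^2\to\sigma^2\quad\text{a.s.}
\end{equation}

\section{Theoretical analysis}\label{sec:analysis}

\subsection{Recovery of the baseline parameters}

The physical parameter is singled out by orthogonality of the unmodeled effects to the baseline.

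\begin{cond}[Orthogonality]\label{c:orth}
$\Phi^\top\Delta=0$.
\end{cond}

As in \citet{gyorok2025}, multiplying the model error by $\Phi^+$ removes the network:
\begin{equation}\label{eq:baseline}
\Phi^+\varepsilon(\theta)=\tb^\ast-\tb+\Phi^+\Delta.
\end{equation}
Under Condition~\ref{c:orth}, every $\theta\in\Theta^\ast$ therefore has $\tb=\tb^\ast$. It remains to show that $\hat\theta^N$ approaches $\Theta^\ast$.

\subsection{Consistency analysis}

We take the three remaining hypotheses in turn. The first is used only to bound the power of the regressors. Below, $\mathbb{E}_e$ averages over the noise with the input held fixed.

\begin{cond}[Stable system]\label{c:system}
For each $\rho>0$ there are $C(\rho)<\infty$ and $\lambda\in[0,1)$ with the following property. Any two solutions of \eqref{eq:system} that share $u$ and $e$, and start at a time $j\ge0$ from regressors less than $\rho$ apart, satisfy
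\[
\mathbb{E}_e\|y_k-\tilde y_k\|^4\le C(\rho)\lambda^{k-j},\qquad k\ge j.
\]
\end{cond}

The next proof telescopes conditional means, a familiar device for contracting Markov chains; see, e.g., \citet{dedecker2015}.

\begin{lem}[Finite power]\label{l:power}
Under Condition~\ref{c:system}, we have $\limsup_N\|X\|_N<\infty$ a.s.
\end{lem}
\begin{pf}
Fix $u$ and $x_0$. Write the system as $x_{j+1}=S(x_j)+v_j$, where $S$ is the update with zero noise and zero new input, so that $\|v_j\|\le\|e_j\|+\|u_{j+1}\|$. Fix $k$, and for $j\le k$ let $z_j(\xi)$ be the regressor reached at time $k$ from $x_j=\xi$.

The nonzero entries of $z_j(\xi)-z_j(\zeta)$ are differences of the last $n_\mathrm{a}$ outputs or, when $k-j\le\max(n_\mathrm{a},n_\mathrm{b})$, entries of $\xi-\zeta$. Cut the segment from $\xi$ to $\zeta$ into at most $1+\|\xi-\zeta\|$ pieces shorter than $1$. Condition~\ref{c:system} with $\rho=1$ and Jensen's inequality then give
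\begin{equation}\label{eq:forget}
\mathbb{E}_e\|z_j(\xi)-z_j(\zeta)\|\le C\mu^{k-j}(1+\|\xi-\zeta\|),
\end{equation}
with $C$ and $\mu\in(0,1)$ independent of $j,k,\xi,\zeta$.

For $j<k$ we have $z_j(\xi)=z_{j+1}(S(\xi)+v_j)$, and $v_j$ is independent of the random map $z_{j+1}$. Hence
\begin{multline}\label{eq:step}
\mathbb{E}_e\|z_{j+1}(\zeta)-z_j(\xi)\|\\
\le C\mu^{k-j-1}\bigl(1+\|\zeta-S(\xi)\|+\mathbb{E}_e\|v_j\|\bigr).
\end{multline}
Since $z_k(\xi)=\xi$, backward induction shows that the means $m_j(\xi)=\mathbb{E}_e z_j(\xi)$ exist. They are non-random functions, and \eqref{eq:step} bounds $\|m_{j+1}(\zeta)-m_j(\xi)\|$ for all $\xi,\zeta$.

Now put $a_j=m_j(x_j)-m_j(0)$, so that $a_k=x_k$. Bound $a_0$ by \eqref{eq:forget}, and bound $a_{j+1}-a_j$ by taking $(\xi,\zeta)=(x_j,x_{j+1})$ and $(\xi,\zeta)=(0,0)$. Summing over $j$ yields, with $C'$ independent of $k$,
\begin{multline}\label{eq:filter}
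\|x_k\|\le C\mu^k(1+\|x_0\|)\\
+C'\sum_{j<k}\mu^{k-j}\bigl(1+\|e_j\|+\|u_{j+1}\|\bigr).
\end{multline}
By the triangle inequality for $\|\cdot\|_N$,
\[
\|X\|_N\le\frac{C'}{1-\mu}\bigl(1+\|E\|_N+\|U\|_N\bigr)+o(1),
\]
which is a.s.\ bounded.\hfill$\blacksquare$
\end{pf}

\begin{cond}[Stable predictor]\label{c:pred}
The predictor is differentiable in $\theta$ on an open set $\breve\Theta\supset\Theta$. There is an $L<\infty$, independent of $N$ and of $\theta\in\breve\Theta$, such that $\|\gamma_N(\theta,0)\|\le L$ and both $\gamma_N(\theta,\cdot)$ and $\partial_\theta\gamma_N(\theta,\cdot)$ are $L$-Lipschitz.
\end{cond}

\citet{gyorok2025} state this with exponentially weighted sums over past data. Their form implies ours on comparing two histories that differ only within the lag window. We also allow $L$ to depend on the realization.

We need the martingale strong law \citep[Theorem 2.18]{hall1980}: if $d_k$ is a martingale difference sequence for a filtration $\mathcal{F}_k$ and $\sum_{k\ge1}k^{-2}\,\mathbb{E}[d_k^2\mid\mathcal{F}_{k-1}]<\infty$ a.s., then $N^{-1}\sum_{k<N}d_k\to0$ a.s.

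\begin{lem}[Cost at one parameter]\label{l:cost}
Under Assumptions \ref{as:rank} and \ref{as:class} and Conditions \ref{c:system} and \ref{c:pred}, each fixed $\theta\in\Theta$ satisfies
\[
V_N(\theta)=\sigma^2+\|\varepsilon(\theta)\|_N^2+o(1)\quad\text{a.s.}
\]
\end{lem}
\begin{pf}
Expand the square in \eqref{eq:cost}. Since $\varepsilon(\theta)=\hat Y(\theta^\ast)-\hat Y(\theta)$, it suffices to show for each fixed $\theta$ that
\begin{equation}\label{eq:cross}
\frac{E^\top\hat Y(\theta)}{N}=\frac{E^\top\Phi}{N}(\tb-\taux)+\frac{E^\top F_{\ta}}{N}\to0.
\end{equation}

The function $\phi=\partial\gamma_N/\partial\tb$ is Lipschitz, and by \eqref{eq:predictor} so is $\fann$. Let $h$ be $\fann$ or a column of $\phi$. Given $u$ and $x_0$, the variables $h(x_k)^\top e_k$ are martingale differences, integrable by \eqref{eq:filter}, with conditional variances at most $\sigma^2\|h(x_k)\|^2$. Lemma~\ref{l:power} gives $\sum_{k<N}\|h(x_k)\|^2=O(N)$. Summing over dyadic blocks, $\sum_k k^{-2}\|h(x_k)\|^2<\infty$. Hence $E^\top\Phi/N\to0$ and $E^\top F_{\ta}/N\to0$ a.s.

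Finally, $\|\gamma_N(\theta,x)\|\le L(1+\|x\|)$, so by \eqref{eq:predictor} the vector $\phi(x)\taux$ is bounded in $N$ for each fixed $x$. Taking for $x$ the finitely many points of one full-rank record shows that $\taux$ is bounded in $N$. This proves \eqref{eq:cross}.\hfill$\blacksquare$
\end{pf}

The passage from one parameter to its neighbors is deterministic.

\begin{lem}[Nearby parameters]\label{l:near}
Under Assumption~\ref{as:rank} and Condition~\ref{c:pred}, for each $\theta\in\Theta$ and $\eta>0$ there is a non-random open ball $B$ centered at $\theta$ such that, for every full-rank record,
\[
\|\hat Y(\theta')-\hat Y(\theta)\|_N\le\eta\,(1+\|X\|_N),\qquad\theta'\in B.
\]
\end{lem}
\begin{pf}
Let $g$ be the predictor built from one particular record for which Condition~\ref{c:pred} holds. It is a fixed function that differs from $\fann$ by a combination of the columns of $\phi$. So, on any record, $\hat Y(\theta)=\Phi\tb+\Pi G_\theta$, where $G_\theta$ stacks the $g(\theta,x_k)$.

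The $\theta$-derivative of $g(\theta,x)-g(\theta,0)$ has norm at most $L\|x\|$. On a ball in $\breve\Theta$ around $\theta$, the mean value inequality gives
\begin{multline*}
\|g(\theta',x)-g(\theta,x)\|\\
\le\|g(\theta',0)-g(\theta,0)\|+L\|x\|\,\|\theta'-\theta\|.
\end{multline*}
Also $\|\phi(x)\|\le\|\phi(0)\|+L\|x\|$. On a small enough ball, both $\|g(\theta',x)-g(\theta,x)\|$ and $\|\phi(x)(\tb'-\tb)\|$ are therefore at most $\frac{\eta}{2}(1+\|x\|)$ for all $x$. The claim follows from $\|\Pi\|\le1$.\hfill$\blacksquare$
\end{pf}

The last hypothesis of \citet{gyorok2025} is that non-equivalent models have different costs with probability~1. Their proof needs this for the limit cost, which in their setting is non-random. Imposed only at each finite $N$, it does not imply consistency (Sect.~\ref{sec:counter}). We therefore state it in the limit, and only for comparisons with $\theta^\ast$.

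\begin{cond}[Persistency of excitation]\label{c:pe}
For each $\theta\in\Theta\setminus\Theta^\ast$ there is a constant $c_\theta>0$ such that
\[
\liminf_{N\to\infty}|V_N(\theta)-V_N(\theta^\ast)|\ge c_\theta\quad\text{a.s.}
\]
\end{cond}

This holds whenever the two costs have different non-random limits. It does not require that limits exist, does not say which cost is larger, and involves no uniformity in $\theta$.

\begin{thm}[Consistency]\label{t:main}
Under Assumptions \ref{as:rank} and \ref{as:class} and Conditions \ref{c:orth}, \ref{c:system}, \ref{c:pred} and \ref{c:pe}, with probability~1 every limit point of $\hat\theta^N$ lies in $\Theta^\ast$, and
\begin{equation}\label{eq:main}
\operatorname{dist}(\hat\theta^N,\Theta^\ast)\to0,\qquad\hat\theta_\mathrm{b}^N\to\tb^\ast.
\end{equation}
\end{thm}
\begin{pf}
By Lemma~\ref{l:power}, it suffices to argue on the event $\limsup_N(1+\|X\|_N)\le K$ for each integer $K\ge1$.

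Fix $\theta\in\Theta\setminus\Theta^\ast$. By Lemma~\ref{l:cost}, the difference in Condition~\ref{c:pe} is $\|\varepsilon(\theta)\|_N^2+o(1)$. Thus, a.s.,
\[
\liminf_N\sqrt{V_N(\theta)}\ge\sqrt{\sigma^2+c_\theta}=:\sigma+2r,\qquad r>0.
\]
Take the ball $B$ of Lemma~\ref{l:near} with $\eta=r/K$. Since $\sqrt{V_N}=\|Y-\hat Y\|_N$, the triangle inequality gives
\[
\liminf_N\,\inf_{\theta'\in B}\sqrt{V_N(\theta')}\ge\sigma+r.
\]
By \eqref{eq:upper}, $\hat\theta^N$ a.s.\ visits $B$ only finitely often.

Countably many of these open balls cover $\Theta\setminus\Theta^\ast$, so a.s.\ no limit point lies in that set. As $\Theta$ is compact, the first limit in \eqref{eq:main} follows. The second follows from the first because $\tb=\tb^\ast$ on $\Theta^\ast$, by \eqref{eq:baseline}.\hfill$\blacksquare$
\end{pf}

Convergence to the set is the meaning of $\lim\hat\theta^N\in\Theta^\ast$ in the original statement, since redundant network weights need not converge. The next two remarks are by-products.

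\begin{rem}
Without Condition~\ref{c:pe}, one still has $\|\varepsilon(\hat\theta^N)\|_N\to0$ a.s. Cover $\Theta$ by finitely many balls from Lemma~\ref{l:near} with a common $\eta$, and apply Lemma~\ref{l:cost} at their centers. Comparing $\hat\theta^N$ with the center of its ball and using \eqref{eq:upper} gives
\[
\limsup_N\|\varepsilon(\hat\theta^N)\|_N\le\eta K+\sqrt{(\sigma+\eta K)^2-\sigma^2},
\]
and we let $\eta\to0$. Excitation is thus needed only to pass from predictions to parameters.
\end{rem}

\begin{rem}
The proof also covers experiments that are orthogonal only in the limit. Define $\Theta^\ast$ by $\|\varepsilon(\theta)\|_N\to0$ a.s., and replace Condition~\ref{c:orth} by $\Phi^\top\Delta/N\to0$ and $\liminf_N\lambda_{\min}(\Phi^\top\Phi/N)>0$ a.s. By the Cauchy--Schwarz inequality, $\varepsilon(\theta^\ast)$ contributes only $o(1)$ in \eqref{eq:upper} and in Lemma~\ref{l:cost}. In \eqref{eq:baseline}, both $\Phi^+\varepsilon(\theta)$ and $\Phi^+\Delta$ tend to zero for $\theta\in\Theta^\ast$. Hence Theorem~\ref{t:main} remains valid.
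\end{rem}

\subsection{Comparison with the original argument}

The work in the original proof lies in the cited uniform law of large numbers. That law has to average the squared model error, a nonlinear function of dependent data. Here this term is never averaged, because its nonnegativity is enough. Apart from the noise power, only the martingale sums in \eqref{eq:cross} are averaged, and only at one parameter at a time. No expected cost, covariance decay or fourth moment of the signals enters. In particular, the intermediate Convergence theorem of \citet{gyorok2025} is bypassed rather than reproved.

Moreover, the predictors in \citet{ljung1978} depend on past data only, whereas $\taux$ depends on the whole record. Applying that theory to \eqref{eq:predictor} calls for a further argument. Above, $\taux$ is simply a bounded factor in \eqref{eq:cross}, and the projection has norm at most one.

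\section{Identification examples}\label{sec:examples}

Both examples are scalar and static, with $x_k=u_k$ and $\phi(u)=u$.

\subsection{Excitation that dies out}\label{sec:counter}

Let $\tb^\ast=0$, $\delta=0$, $e_k\sim\mathcal{N}(0,1)$, $\fann(u)=\ta u$ and $\Theta=[-1,1]^2$. Apply the quasi-stationary input $u_0=1$, $u_k=0$ for $k\ge1$. Then $\gamma_N(\theta,u)=\tb u$ and $\Theta^\ast=\{0\}\times[-1,1]$. All hypotheses other than Condition~\ref{c:pe} hold, and
\[
V_N(\theta)-V_N(\theta')=\frac{(e_0-\tb)^2-(e_0-\tb')^2}{N}.
\]
Any two non-equivalent models therefore have different costs for every $N$, a.s. Yet $\hat\theta_\mathrm{b}^N$ always equals $e_0$ clipped to $[-1,1]$, which is a.s.\ nonzero. The theorem is thus false under the finite-sample reading of the excitation hypothesis.

\subsection{A symmetric experiment}

Let $\delta(u)=\tanh(u+1)-\tanh(u-1)$, and let $\fann$ have one hidden layer of at least two $\tanh$ neurons. Let $\Theta$ contain a point with $\tb=\tb^\ast$ and $\fann=\delta$. Following the symmetric design of \citet{gyorok2025}, draw the $u_{2i}$ independently from $\mathcal{N}(0,1)$, put $u_{2i+1}=-u_{2i}$, and take $N$ even.

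Assumption~\ref{as:rank} and Condition~\ref{c:system} are immediate. Since $\delta$ is even, Condition~\ref{c:orth} holds, and hence so does Assumption~\ref{as:class}. On a bounded $\breve\Theta$, the network and its parameter gradient are uniformly Lipschitz in $u$ and bounded at $u=0$. As $\|U\|_N\to1$, the coefficient $\taux$ and its gradient are bounded too, which gives Condition~\ref{c:pred}. The strong law for the independent pairs gives
\begin{multline*}
\|\varepsilon(\theta)\|_N^2\to(\tb-\tb^\ast)^2\\
+\min_{t\in\mathbb{R}}\mathbb{E}\bigl(\delta(u_0)-\fann(u_0)-tu_0\bigr)^2.
\end{multline*}
This limit vanishes only if $\tb=\tb^\ast$ and $\delta-\fann$ is linear, in which case $\theta\in\Theta^\ast$. By Lemma~\ref{l:cost}, Condition~\ref{c:pe} holds. Theorem~\ref{t:main} therefore applies, for any white noise of finite variance and however redundant the network is.

\section{Conclusion}\label{sec:conclusion}

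Consistency of orthogonal-by-construction augmentation follows from three facts. The regressors have finite power, the noise is asymptotically orthogonal to the predictions of each fixed model, and nearby parameters give nearby predictions. No uniform law of large numbers for the cost is required. The separate result of \citet{gyorok2025} on the asymptotic covariance has not been considered here.

\end{document}
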